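# The Complexity of Multiclass Greedy Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize when greedy decision trees, such as those of CART, can be computed in truly subquadratic time. On $n$ examples with $d$ real-valued features and $K$ classes, the textbook algorithm builds a tree of height $h$ in time $\tilde O(dnh)$, which can be quadratic in $n$. We prove that time $d\,n^{2-\epsilon}\operatorname{poly}(K)$ is attainable for some $\epsilon>0$ if and only if Maximum Inner Product has a truly subquadratic algorithm. The equivalence holds for exact Gini gains and for information gains computed to inverse-polynomial precision, and it holds already with one feature. For every fixed $K$ we give an algorithm running in time $\tilde O(d\,n^{2-\Omega(1/K)})$. Under the Orthogonal Vectors Hypothesis this saving must vanish as $K$ grows, and the textbook exponent is optimal for every polynomial relation between $d$, $n$ and $h$.

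## 1 Introduction

Most decision trees used in practice are greedy. The learner picks the feature and threshold that most reduce the Gini impurity or the entropy of the labels, divides the examples accordingly, and recurses on both parts [2, 15]. The standard implementation scans every threshold of every feature at every node, so each level of the tree costs about $dn$ operations. This is nearly linear overall when the splits are balanced. However, a greedy split may cut off only a few examples, and then the total can reach $dn^2$ [9, 12]. We ask whether this cost is inherent, or whether a better algorithm can produce the same tree.

There are reasons to hope for a better algorithm. After an unbalanced split, the next scan runs on almost the same data. Moreover, a split with large gain is balanced [3, 4], so wherever the best split is unbalanced, *all* splits have small gain. Finally, each example adds just one unit to one class count, which leaves little room to encode a hard problem. On the other hand, the tree is defined adaptively. The examples at a node are unknown until its parent is split, which makes it difficult to process many nodes at once.

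We show that the question is equivalent to a basic question in similarity search: whether the largest inner product between two sets of $N$ Boolean vectors can be found in truly subquadratic time. This problem is called Max-IP.

In one direction, we guess that the next several splits will all be unbalanced, compute them by looking only at the extremes of each feature, and verify the guesses together using Max-IP. A wrong guess reveals a split with many examples on both sides, and this happens rarely enough to pay for starting again.

In the other direction, we construct data on which the tree removes one small block of examples after another. Meanwhile, a large family of balanced splits stays almost tied with the winner. The margin between the $s$-th balanced split and the $r$-th block encodes an inner product $\langle a_s,b_r\rangle$.

Our results are the following.

- Greedy trees can be built in time $d\,n^{2-\epsilon}\operatorname{poly}(K)$ for some $\epsilon>0$ if and only if Max-IP is truly subquadratic (Corollary 4.3). This statement uses no hypothesis.
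- For every fixed $K$ they can be built in time $\tilde O(d\,n^{2-\Omega(1/K)})$, whatever their height (Theorem 3.2).
- Under the Orthogonal Vectors Hypothesis, for every $\epsilon>0$ there is a *constant* $K$ for which the bound $dnh$ cannot be improved by a factor $n^\epsilon$ (Theorem 4.2).

With one feature, the greedy tree is the binary segmentation of a sequence of symbols, so these results apply to that changepoint method too.

**Related Work.** The quadratic worst case is discussed in [9, 12] for trees and in [8] for binary segmentation. It is the best published bound we know of for real-valued features. Bressan, Damay and Sozio [3] obtain $O(nd\log n)$ for categorical features and binary labels by charging work to the smaller side of each split. They also prove that the Gini gain is smooth under edits of the data, and [4] extends this to other gains. We use both ideas. Known hardness results concern optimal trees [10, 11], or the space needed by streaming and dynamic algorithms [3, 17]. We know of no published superlinear time lower bound, even a conditional one, for computing the greedy tree.

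The hardness of inner product problems in low dimension was developed by Williams [19], Chen [5], and Saha, Xu and Ye [16]. Theorem 4.2 uses an encoding from [16]. The Orthogonal Vectors Hypothesis was originally supported by the Strong Exponential Time Hypothesis [18], which would be false by the refutation of the Exponential Time Hypothesis announced in [14]. We assume neither exponential time hypothesis. To our knowledge the Orthogonal Vectors Hypothesis remains open.

## 2 Preliminaries

The input is a multiset $S$ of $n$ examples $(x,y)\in\mathbb R^d\times[K]$, with $K\le n$. We work on a word RAM where feature values can be compared in constant time. Algorithms may be randomized with bounded error, and $\tilde O$ hides polylogarithmic factors. The *count vector* of a set of examples lists how many of them belong to each class. We write $|c|$ for the sum of the entries of $c$ and $\|c\|$ for its Euclidean norm. A *split* divides a set into two nonempty sides, $x_j\le t$ (left) and $x_j>t$ (right).

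**Definition 2.1.** Let $\phi(u)=u^2$ for the Gini criterion and $\phi(u)=u\ln u$ for the entropy criterion. For $c\in\mathbb R^K_{\ge0}$ let $\Phi(c)=|c|\sum_y\phi(c_y/|c|)$, with $\phi(0)=\Phi(0)=0$. The *gain* of a split whose sides have count vectors $c,c'$ is
$$\Phi(c)+\Phi(c')-\Phi(c+c').$$

This is the usual Gini or information gain multiplied by the number of examples at the node. All statements below apply to both criteria. The next lemma is proved in the Appendix, and its second part is a form of the smoothness bounds of [3, 4].

**Lemma 2.2.** The function $\Phi$ is convex. If $|c|,|c'|\le n$, then $|\Phi(c)-\Phi(c')|=O((\|c-c'\|_1+K)\log n)$.

**Greedy trees.** Let $S_v$ denote the examples that reach node $v$.

**Definition 2.3.** A tree is *$\eta$-greedy* with height limit $h$ if every node $v$ satisfies the following.

1. It is a leaf if and only if it has depth $h$, or $S_v$ has a single class, or $S_v$ has no split.
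2. If it is internal, its split has gain within $\eta$ of the maximum on $S_v$.

By default $h=n$. The tolerance $\eta$ accounts for evaluating logarithms with $O(\log n)$ bits. Distinct Gini gains at a node differ by more than $n^{-4}$, since $\Phi(c)+\Phi(c')$ has denominator $|c||c'|\le n^2/4$. Thus, for the Gini criterion, an $n^{-4}$-greedy tree is exactly greedy.

**Inner product problems.** Each problem takes two sets $A,B$ of at most $N$ vectors.

- *Max-IP* asks for $\max_{a\in A,b\in B}\langle a,b\rangle$, where $A,B\subseteq\{0,1\}^D$. It is *truly subquadratic* if it can be solved in time $N^{2-\epsilon}\operatorname{poly}(D)$ for some $\epsilon>0$.
- *OV* asks whether $\langle a,b\rangle=0$ for some pair, where $A,B\subseteq\{0,1\}^D$. The *Orthogonal Vectors Hypothesis* (OVH) says that for every $\epsilon>0$ there is $c_0$ such that OV with $D=c_0\log N$ cannot be solved in time $O(N^{2-\epsilon})$.
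- $\mathrm{IP}(N,m,E)$ asks whether $\langle a,b\rangle\le0$ for some pair, where $A,B\subseteq\{-E,\dots,E\}^m$.

Any test $\langle a,b\rangle>\theta_b$ with integer $\theta_b$ can be put in the last form by negating $a$ and adding one coordinate.

## 3 A Subquadratic Decision Tree Algorithm

Fix an integer $\gamma\ge1$ and let $\eta=n^{-\gamma}$. Hidden constants and polynomial degrees in this section may depend on $\gamma$. We prove:

**Theorem 3.1.** If Max-IP can be solved in time $N^{2-\epsilon}\operatorname{poly}(D)$ with $0<\epsilon\le1$, then an $\eta$-greedy tree can be computed in time $\tilde O(d\,n^{2-\epsilon/4})\operatorname{poly}(K)$.

**Theorem 3.2.** For every fixed $K$, an $\eta$-greedy tree can be computed in time $\tilde O(d\,n^{2-\Omega(1/K)})$.

Both theorems use the procedure Build below. Let $s=\lceil\sqrt n\rceil$, where $n$ is always the size of the original input. Call a split *short* if one of its sides has at most $s$ examples. Gains are evaluated by a fixed deterministic routine with error at most $\eta/20$, and "best" refers to these computed gains. Each call knows the depth of its node.

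> **Build**$(S_0)$
> 1. If $|S_0|<4s$, build the subtree by the textbook algorithm and return.
> 2. Set $\tau=0$. While $|S_0\setminus S_\tau|<s$, and $S_\tau$ is not a leaf and has a short split: let $\sigma_\tau$ be its best short split, $\theta_\tau$ the computed gain, and $S_{\tau+1}$ the larger side; then increment $\tau$.
> 3. Let $t^*$ be the first $t<\tau$ flagged by Lemma 3.4, or $t^*=\tau$ if there is none.
> 4. Add $\sigma_0,\dots,\sigma_{t^*-1}$ to the tree. Unless $S_{t^*}$ is a leaf, find its best split by a full scan and add that split too.
> 5. Recurse on the smaller sides of $\sigma_0,\dots,\sigma_{t^*-1}$ and on the children of $S_{t^*}$, if any.

The first lemma we need removes large entries from IP. It is proved in the Appendix.

**Lemma 3.3.** If Max-IP can be solved in time $N^{2-\epsilon}\operatorname{poly}(D)$ with $0<\epsilon\le 1$, then for every constant $c_1$, $\mathrm{IP}(N,m,N^{c_1})$ can be solved in time $\tilde O(N^{2-\epsilon/2})\operatorname{poly}(m)$.

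**Lemma 3.4.** There is a rule for flagging indices $t<\tau$ such that:

- $t$ is flagged if some split of $S_t$ has gain at least $\theta_t+3\eta/4$;
- $t$ is not flagged if all splits of $S_t$ have gain at most $\theta_t+\eta/4$.

The first flagged index can be found in time $\tilde O(dK^2n)$ plus $\tilde O(dKs)$ calls to $\mathrm{IP}(s,O(K),s^{O(1)})$.

*Proof.* Note that $\tau\le s$ and $|S_0\setminus S_\tau|<2s$. Fix a feature and take as thresholds its distinct values in $S_0$. Given $t$, a threshold determines $2K+2$ *counts*: the class counts and the sizes of the two sides of $S_t$.

Let $\zeta=n^{-1/4}$, and divide the possible counts into the buckets $\{0\}$ and $[(1+\zeta)^i,(1+\zeta)^{i+1})$ for $i\ge0$. Partition the sorted thresholds into *runs* of at most $s$ elements. Start a new run also at every value taken by an example of $S_0\setminus S_\tau$, and whenever a count for $S_\tau$ changes bucket. Counts are monotone in the threshold, so there are $O(s+K\zeta^{-1}\log n)=O(Ks)$ runs.

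Consider a run with first threshold $x_0$, and let $c_t,c'_t$ be the count vectors of the two sides of $S_t$ at $x_0$. At a threshold $x$ of the run, the two sides have count vectors $c_t+w$ and $c'_t-w$, where $w$ counts the examples with value in $(x_0,x]$. None of these examples is removed in step 2, so $w$ does not depend on $t$. We now express the test "gain $>\theta_t+\eta/2$" as an inner product between a vector depending on $x$ and a vector depending on $t$.

For the Gini criterion, let $\theta=\theta_t+\eta/2+\Phi(c_t+c'_t)$. The test is
$$\|c_t+w\|^2(|c'_t|-|w|)+\|c'_t-w\|^2(|c_t|+|w|)-\theta\,(|c_t|+|w|)(|c'_t|-|w|)>0 .$$
It correctly fails when a side is empty. The cubic terms cancel, so the left-hand side is linear in $(1,w,|w|w,\|w\|^2)\in\mathbb Z^{2K+2}$.

For entropy, the gain is a term depending only on $t$ plus a signed sum of $2K+2$ terms $\phi(u+\omega)$. Here $u$ is a count for $S_t$ at $x_0$, and $\omega$ is its change from $x_0$ to $x$. The bucket rule and $S_\tau\subseteq S_t$ give $|\omega|\le\zeta u$. If $u=0$ the term vanishes. Otherwise, replace it by its Taylor polynomial in $\omega$ of degree $r=4\gamma+12$, and round all coefficients to multiples of $n^{-(r+\gamma+3)}$. The total error is $O(Kn\zeta^{r+1}+Kn^{-\gamma-3})=o(\eta)$. We apply the test to this approximation, which is linear in $O(K)$ powers of the $\omega$'s. A threshold with an empty side has gain $0$ and fails the test.

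Flag $t$ if the test succeeds for some feature and threshold. After clearing denominators, each run gives an instance of $\mathrm{IP}(s,O(K),s^{O(1)})$, which is built from prefix counts in time $\tilde O(Ks)$. A binary search over prefixes of $0,\dots,\tau-1$ finds the first flagged index. ∎

**Lemma 3.5.** Build computes an $\eta$-greedy tree in time $\tilde O(dK^2n^{3/2})$ plus $\tilde O(dKn)$ calls to $\mathrm{IP}(s,O(K),s^{O(1)})$.

*Proof.* If $t<t^*$, then all splits of $S_t$ have gain below $\theta_t+3\eta/4$, while $\sigma_t$ has gain at least $\theta_t-\eta/20$. All other splits in the tree come from full scans. Hence the tree is $\eta$-greedy.

The sets handled in step 1 are disjoint, so they cost $\tilde O(dKns)$ in total. Call every other invocation a *phase*. A short split of $S_t$ is determined by the first or last $2s+1$ examples of $S_0$ along some feature. After sorting, each iteration of step 2 therefore costs $\tilde O(dKs)$, and steps 2 and 4 cost $\tilde O(dKn)$ per phase. By Lemma 3.4 it remains to show that there are $O(s\log n)$ phases.

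If $S_{t^*}$ is a leaf, it has more than $2s$ examples, so this happens $O(s)$ times. In every other phase, we claim that the smaller sides of the splits added in step 4 have total size at least $s$. There are three cases.

- If $t^*<\tau$, some split of $S_{t^*}$ has gain above $\theta_{t^*}+\eta/4$, and so has computed gain above $\theta_{t^*}$. The best split is then not short.
- If $t^*=\tau$ and $S_\tau$ has no short split, the best split is again not short.
- Otherwise $t^*=\tau$ and $|S_0\setminus S_\tau|\ge s$.

An example lies on the smaller side of at most $\log_2 n$ splits of the tree. Hence there are at most $(n/s)\log_2n$ such phases. ∎

Theorem 3.1 follows from Lemmas 3.3 and 3.5. For Theorem 3.2, use Lemma 3.5 and the fact that in fixed dimension $m$ the maximum inner product between two sets of $N$ vectors can be found with $O(N^{2-\Omega(1/m)})$ arithmetic operations [1, 13, 20].

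## 4 Lower Bounds

This section proves the converse. The bounds hold for $(1/n)$-greedy trees, and therefore for exactly greedy trees under any tie-breaking rule. They hold even when no feature takes the same value twice. Fix constants $\alpha\ge0$, $0<\beta\le1$ and $\epsilon>0$, and consider inputs with $d\le n^\alpha$ and $h\le n^\beta$.

**Theorem 4.1.** If a $(1/n)$-greedy tree can be computed on these inputs in time $n^{1+\alpha+\beta-\epsilon}\operatorname{poly}(K)$, then Max-IP is truly subquadratic.

**Theorem 4.2.** Under OVH there is a constant $K$ such that no algorithm computes a $(1/n)$-greedy tree on these inputs, with at most $K$ classes, in time $O(n^{1+\alpha+\beta-\epsilon})$.

Theorem 3.1 and the case $\alpha=0,\beta=1$ of Theorem 4.1 give:

**Corollary 4.3.** The following are equivalent.

1. Max-IP is truly subquadratic.
2. For some $\epsilon>0$ and every constant $\gamma$, an $n^{-\gamma}$-greedy tree can be computed in time $\tilde O(d\,n^{2-\epsilon})\operatorname{poly}(K)$.
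3. For some $\epsilon>0$, a $(1/n)$-greedy tree on one feature can be computed in time $n^{2-\epsilon}\operatorname{poly}(K)$.

For the Gini criterion, one may equivalently ask for exactly greedy trees in (2) and (3).

Both theorems rest on the following reduction.

**Lemma 4.4.** There is an absolute constant $C$ with the following property. Let $A_1,\dots,A_d$ be lists of $\nu\ge4$ vectors each and $B$ a list of $\mu\le\nu$ vectors, all in $\{-R,\dots,R\}^m$, where $(m\log_2\nu)^C\le R\le\nu^{1/30}$. In time $\tilde O(dn)$ one can construct $n\in[\nu,\nu R^9]$ examples, with $d$ features and $K=O(m+\log\nu/\log R)$ classes, such that any $(1/n)$-greedy tree with height limit $h\ge2\mu$ reveals in time $O(\mu)$ whether $\langle a,b\rangle\le0$ for some $a\in\bigcup_jA_j$ and $b\in B$.

*Proof.* We write $O^*$ to hide factors $(K\log n)^{O(1)}$ with an absolute exponent. For $C$ large these factors are at most $R^{1/10}$, and $R$ exceeds any given constant. The notation $o(1)$ refers to $R\to\infty$, uniformly in all other parameters.

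**Coordinates.** We use $K=2k$ classes, named $j^+$ and $j^-$ for $j\in[k]$. For $z\in\mathbb Z^k$, let $[t,z]$ be the count vector with $t\pm z_j$ examples of class $j^\pm$. It has $Kt$ examples in all.

Let $\psi(u)=u^2$ and $\kappa=2/K$ for Gini. Let $\psi(u)=\phi(1+u)+\phi(1-u)$ and $\kappa=1$ for entropy. In both cases $u^2\le\psi(u)\le u^2+u^4$ on $[-1,1]$. Up to a term linear in $t$, which cancels in every gain, $\Phi([t,z])/\kappa$ equals
$$\Psi([t,z])=t\sum_j\psi(z_j/t)=\frac{\|z\|^2}{t}+O\!\left(\frac{\|z\|^4}{t^3}\right).\tag{1}$$
From now on all gains are divided by $\kappa$. We will also use the identity, valid for $0<i<t$,
$$\frac{\|z\|^2}{i}+\frac{\|z'-z\|^2}{t-i}-\frac{\|z'\|^2}{t}=\frac{\|z/i-z'/t\|^2}{1/i-1/t}.\tag{2}$$

Set
$$M=R^2,\qquad L=R^3,\qquad W=R^5,\qquad T=\nu R^8,\qquad\rho=\lceil\sqrt R\,\rceil .$$
Let $g$ be a multiple of $1/T$ within $1/T$ of $2L\,\psi(M/(2L))$, and let $\Lambda=\sqrt{gT}$. Then $g=(1+o(1))R/2$, $\Lambda\ge R^{19}$ and $\Lambda/T\le R^{-18}$. Let $J$ be the largest integer with $R^J\le\Lambda/4$.

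We need integer vectors whose squared norm is prescribed accurately, but whose entries change little when the prescribed value changes.

**Claim 4.5.** For rational $X\in[\Lambda^2/3,5\Lambda^2]$ one can compute $\xi(X)=(\xi_0,\dots,\xi_J)\in\mathbb Z^{J+1}$ such that $\xi_0\ge\Lambda/2-1$,
$$\|\xi(X)\|^2=X+O^*(R^2),\qquad\|\xi(X)-\xi(X')\|_\infty\le10R+|X-X'|/\Lambda .$$

*Proof.* Let $\Sigma=\sum_{j=1}^JR^{2j}\le\Lambda^2/12$, so that $X-\Sigma\ge\Lambda^2/4$. Put $\xi_0=\lfloor\sqrt{X-\Sigma}\rfloor$ and $r=X-\Sigma-\xi_0^2\in[0,5\Lambda]$. Write $\lfloor r/(2R)\rfloor=\sum_{j=1}^Je_jR^{j-1}$ with $0\le e_j<R$ for $j<J$. Since $R^J>\Lambda/(4R)$, we have $0\le e_J\le10R$. Put $\xi_j=R^j+e_j$. Then
$$\|\xi\|^2=X-r+2R\lfloor r/(2R)\rfloor+\sum_je_j^2=X+O^*(R^2).$$
The last bound of the claim holds because $\sqrt{X-\Sigma}$ has derivative at most $1/\Lambda$. ∎

**The construction.** Take $k=m+2(J+1)+1$, and write vectors $z$ in four blocks of lengths $m$, $J+1$, $J+1$ and $1$. The last coordinate is the *marker*. Each feature will be an ordering of the examples, and the feature value of an example is its position. Consider the feature associated with the list $A_j=(a_1,\dots,a_\nu)$. We first prescribe the count vectors of some of its prefixes, called *vertices*:
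$$0,\ P_1,\dots,P_\nu,\ Q_0,\dots,Q_{2\mu}.$$

For $s\in[\nu]$ let $i_s=T+sR^7$ and
$$P_s=\big[i_s,\ (Wa_s,\ \xi(X_s),\ 0,\ 0)\big],\qquad X_s=g\,i_s^2\Big(\frac1{i_s}-\frac1{2T}\Big)-W^2\|a_s\|^2 .$$
Let $t_0=4T$, and let $t_q-t_{q-1}$ be $L$ for odd $q$ and $2L$ for even $q$. Write $B=(b_1,\dots,b_\mu)$ and $b_0=0$. With $r=\lceil q/2\rceil$, let $Q_q=[t_q,z_q]$, where
$$z_q=\big(b_r,\ 0,\ \xi(Y(t_{2r})),\ M\cdot\mathbf 1_{q\text{ odd}}\big),\qquad Y(t)=g\,t^2\Big(\frac1{2T}-\frac1t\Big)+4W .$$
We have $i_s=(1+o(1))T$ and $t_q=(4+O(R^{-5}))T$. Hence $X_s=(\frac12+o(1))\Lambda^2$ and $Y(t_q)=(4+o(1))\Lambda^2$, so Claim 4.5 applies. Moreover $Y'(t)=O(g)$ in this range. Thus, for $p<q$ and $\ell=t_q-t_p$,
$$\text{every non-marker coordinate of }z_q-z_p\text{ is }O(R+g\ell/\Lambda).\tag{3}$$

The examples between two consecutive vertices form a *group*. The count vector $[\ell,\Delta]$ of every group satisfies $\|\Delta\|_\infty=o(\ell)$:

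- for the groups ending at $P_1$ and $Q_0$, $\ell\ge T$ and $\|\Delta\|_\infty=O(\Lambda)$;
- between $P_s$ and $P_{s+1}$, $\ell=R^7$ and $\|\Delta\|_\infty=O(R^6)$, since $|X_{s+1}-X_s|=O^*(R^{12})$;
- between $Q_{q-1}$ and $Q_q$, $\ell\ge L$ and $\|\Delta\|_\infty=M$.

So every group contains at least $L/2$ examples of every class.

We order each group as a *head* of $\rho$ examples of one class, then a *body*, then a *tail* of $\rho$ examples of one class. Let $e$ be the coordinate that holds $\xi_0(X_s)$. In all groups before $Q_0$, the head has class $e^-$ and the tail has class $e^+$. In the group ending at $Q_q$ with $q\ge1$, both have the marker class that is in excess in that group: the positive one for odd $q$ and the negative one for even $q$.

If the body has count vector $u$, give its $i$-th example of class $y$ the key $i/u_y$, and sort by key. Each prefix of the body is then within $1$, in every coordinate, of $\theta u$ for some $\theta\in[0,1]$.

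The $d$ label sequences so obtained agree after $Q_0$ and have the same class counts up to $Q_0$. They can therefore be realized as $d$ orderings of one set of $n=Kt_{2\mu}$ examples that coincide after position $Kt_0$. The claimed bounds on $n$, $K$ and the construction time follow. Since $n\ge4KT$, the tolerance $1/n$ becomes at most $1/T$ after division by $\kappa$.

**The gains.** Let $S_q$ consist of the first $Kt_q$ examples, which is the same set for all features. Fix $q\ge2$. Let $F(c)$ be the gain of dividing $S_q$ into sides $c$ and $Q_q-c$, defined for all real $0\le c\le Q_q$. By Lemma 2.2, $F$ is convex. Let $G=F(Q_{q-1})$ be the gain of removing the last group.

**Claim 4.6.**

1. $G=g+O(R^4/T)$ if $q$ is even, and $G=(2+o(1))g$ if $q$ is odd.
2. $F(Q_p)\le(\frac12+o(1))g$ for $p\le q-2$.
3. $F(P_s)=g+(1+o(1))\dfrac{W}{3T}\big(1-2\langle a_s,b_{\lceil q/2\rceil}\rangle\big)$.

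*Proof.* By (1), $\Psi(Q_p)=(1+o(1))g$ for all $p$. Hence $F(Q_p)=\Psi(Q_q-Q_p)+o(g)$. Let $\ell=t_q-t_p\in[L,3T/R^5]$. By (3), the non-marker coordinates contribute $O^*(R^2/L+g\ell/T)=o(g)$ to $\Psi(Q_q-Q_p)$. Therefore
$$F(Q_p)=\frac{M^2}{\ell}\,\mathbf 1_{q-p\text{ odd}}+o(g).$$
Now $M^2/L=(2+o(1))g$, and $\ell\ge4L$ when $q-p\ge3$. This proves part 2 and the odd case of part 1.

If $q$ is even, then $Q_q-Q_{q-1}=[2L,(0,0,0,-M)]$, whose $\Psi$-value is within $1/T$ of $g$. Also, by (1),
$$\Psi(Q_{q-1})-\Psi(Q_q)=\frac{\|z_q\|^2+M^2}{t_q-2L}-\frac{\|z_q\|^2}{t_q}+O\Big(\frac{g^2}T\Big)=O\Big(\frac{M^2+gL+g^2}T\Big)=O\Big(\frac{R^4}T\Big).$$

For part 3 write $P_s=[i,z]$, $Q_q=[t,z']$ and $u=\langle a_s,b_{\lceil q/2\rceil}\rangle$. Claim 4.5 gives
$$\|z\|^2=g\,i^2\Big(\frac1i-\frac1{2T}\Big)+O^*(R^2),\qquad\|z'\|^2=g\,t^2\Big(\frac1{2T}-\frac1t\Big)+4W+O^*(R^4).$$
The second error term absorbs $\|b_{\lceil q/2\rceil}\|^2$, the marker, and the difference $Y(t_{2\lceil q/2\rceil})-Y(t)=O(gL)$. Since $\langle z,z'\rangle=Wu$,
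$$\Big\|\frac zi-\frac{z'}t\Big\|^2=g\Big(\frac1i-\frac1t\Big)+\frac{4W}{t^2}-\frac{2Wu}{it}+O^*\Big(\frac{R^4}{T^2}\Big).$$
Divide by $1/i-1/t=(\frac34+o(1))/T$ and apply (2). The quartic terms of (1) contribute $O(g^2/T)$. We obtain
$$F(P_s)=g+\frac{W}{3T}\big(1+o(1)-(2+o(1))u\big).$$
As $u$ is an integer, $1+2|u|\le3|1-2u|$, and part 3 follows. ∎

It remains to control the thresholds inside the groups.

**Claim 4.7.** If $\langle a,b\rangle\ge1$ for all pairs, then along every feature each prefix $c\ne Q_{q-1}$ of $S_q$ satisfies $F(c)<G-1/T$.

*Proof.* Call $P_1,\dots,P_\nu$ and $Q_{q-1}$ *critical*. By Claim 4.6, $F(P_s)<G-1/T$ for all $s$, and $F\le0.6\,G$ at all non-critical vertices of $S_q$, including $0$ and $Q_q$. So we may assume that $c$ lies strictly inside a group.

Let $v,v'$ be the two vertices bounding the group, and let $w,w'$ be the corresponding ends of its body. We can name them so that one of the following holds:

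- $c$ lies in the head or tail that joins $v$ to $w$; or
- $c$ is within $\ell_\infty$-distance $1$ of $(1-\theta)w+\theta w'$ for some $\theta\le\frac12$.

Let $Z$ be the convex set of points within $\ell_\infty$-distance $2\rho$ of the segment from $v$ to $(v+v')/2$. Then $c\in Z$.

If $v$ is not critical, convexity gives $F\le0.8\,G$ on that segment. Lemma 2.2 then gives $F(c)\le0.8\,G+O^*(\rho)=0.8\,G+o(g)$, as required.

Suppose $v$ is critical. Let $f$ and $f'$ be the vectors of class frequencies on the left and right sides, with $1/K$ subtracted from each entry. For both criteria, differentiating Definition 2.1 gives
$$\partial_yF=K(f_y-f'_y)+O^*(\|f\|^2+\|f'\|^2)\tag{4}$$
whenever $\|f\|,\|f'\|\le1/(2K)$. Note that a side $[t,z]$ has $Kf_{j^\pm}=\pm z_j/t$.

*Case $v=P_s$.* Let $\lambda=\Lambda/T$. On $Z$ both sides have at least $KT/3$ examples, and $\|f\|,\|f'\|=O^*(\lambda)$. At $v$, coordinate $e$ equals $\xi_0\ge\Lambda/2-1$ on the left and $-\xi_0$ on the right. So within distance $\rho$ of $v$, (4) gives $\partial_{e^-}F\le-\lambda/3$ and $\partial_{e^+}F\ge\lambda/3$.

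*Case $v=Q_{q-1}$.* Let $\lambda=M/L=1/R$. On $Z$ the right side has at least $KL/3$ examples and $\|f'\|=O^*(\lambda)$, while $K\|f\|=o(\lambda)$. Let $y$ be the class of the head that follows $v$. The tail that precedes $v$ has the opposite marker class $\bar y$. Within distance $\rho$ of $v$, both $Kf'_y$ and $-Kf'_{\bar y}$ are at least $(\frac12-o(1))\lambda$. So (4) gives $\partial_yF\le-\lambda/3$ and $\partial_{\bar y}F\ge\lambda/3$ there.

In both cases $\|\nabla F\|=O^*(\lambda)$ on $Z$. Moving away from $v$ adds head examples to the left side or removes tail examples from it, and each such step lowers $F$ by at least $\lambda/3>1/T$. This settles the prefixes between $v$ and $w$, and shows that $F(w)\le G-\rho\lambda/3$.

The same bound holds for $F(w')$. Indeed, if $v'$ is critical then $v$ and $v'$ are both among the $P_s$, and the same argument applies. Otherwise $F(w')\le0.6\,G+o(g)$ by Lemma 2.2. By convexity, $F\le G-\rho\lambda/3$ on the segment $ww'$. A prefix in the body therefore satisfies
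$$F(c)\le G-\rho\lambda/3+O^*(\lambda)<G-1/T.\qquad∎$$

**Reading the answer.** Call the tree *regular* if its leftmost path begins with $S_{2\mu},S_{2\mu-1},\dots,S_1$. This can be checked from the thresholds in time $O(\mu)$.

If all inner products are at least $1$, Claim 4.7 forces every $(1/n)$-greedy tree to be regular. Suppose instead that $\langle a_s,b_r\rangle\le0$ for some vector $a_s$ of some list. By Claim 4.6, on $S_{2r}$ the split at $P_s$ beats the split at $Q_{2r-1}$ by at least $W/(4T)>1/T$. Hence no $(1/n)$-greedy tree is regular. This proves Lemma 4.4. ∎

*Proof of Theorem 4.1.* We may assume $\epsilon<\beta$. Suppose trees can be computed in time $n^{1+\alpha+\beta-\epsilon}H(K)$ with $H$ nondecreasing. Given an instance of $\mathrm{IP}(N,m,E)$, set
$$\nu=\lceil N^{1/(1+\alpha)}\rceil,\qquad d=\lfloor\nu^\alpha\rfloor,\qquad\mu=\lfloor\nu^\beta/2\rfloor,\qquad R=\lceil\nu^{\epsilon/(36+18\alpha)}\rceil .$$
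There is $\delta_0>0$, depending only on $\alpha$ and $\epsilon$, such that Lemma 4.4 applies whenever $m,E\le N^{\delta_0}$ and $N$ is large.

Cover $A$ by $O(1)$ lists of size $d\nu$ and $B$ by $O(N/\mu)$ lists of size $\mu$, repeating vectors if necessary. Apply Lemma 4.4 to each pair of lists with $h=2\mu$. Since $n\ge\nu$, we have $d\le n^\alpha$ and $h\le n^\beta$. Since $n\le\nu R^9$, each pair costs $\tilde O(\nu^{1+\alpha+\beta-\epsilon/2}H(K))$, including repetitions to reduce the error probability. The total time is
$$\tilde O\big(N^{2-\epsilon_0}\,H(O(m))\big),\qquad\epsilon_0=\frac{\epsilon}{2+2\alpha}.\tag{5}$$

Max-IP reduces to $D$ instances of $\mathrm{IP}(N,D+1,D)$, one for each candidate value. If $D+1\le N^{\delta_0}$ we use (5). Otherwise exhaustive search already takes time $\operatorname{poly}(D)$. ∎

To bring the number of classes down to a constant, we use the following consequence of [16], derived in the Appendix.

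**Lemma 4.8.** For all $c_0,\delta>0$ there is a constant $m$ such that OV in dimension $c_0\log N$ reduces, in time $N^{1+\delta+o(1)}$, to $O(N^\delta)$ instances of $\mathrm{IP}(N,m,N^\delta)$.

*Proof of Theorem 4.2.* Suppose that such an algorithm exists for every $K$. Given $c_0$, apply Lemma 4.8 with $\delta=\min(\delta_0,\epsilon_0/2)$ and solve each instance by (5). Since $m$ is constant, so is the number of classes. This solves OV in time $\tilde O(N^{2-\epsilon_0/2})$ with $\epsilon_0$ independent of $c_0$, contradicting OVH. ∎

## 5 Conclusions and Future Work

Beating the quadratic cost of greedy tree induction for arbitrarily many classes is equivalent to beating exhaustive search for Max-IP. Every fixed number of classes allows a polynomial saving, and under OVH the exponent of that saving tends to zero as the number of classes grows.

Three questions remain. Our bounds do not determine the exponent for a specific number of classes, such as three. The hard instances have polynomial height and very small gains, so they leave open whether the factor $h$ is needed for shallow trees. Finally, for entropy our algorithm is greedy up to an arbitrary inverse-polynomial error, and we do not know how to remove that error.

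## A Appendix

Notation introduced in each subsection is local to it.

### A.1 Proof of Lemma 2.2

The function $\Phi$ is the perspective of the convex function $\sum_y\phi(q_y)$, composed with the linear map $c\mapsto(c,|c|)$. It is therefore convex.

For Gini, the partial derivatives of $\Phi$ lie in $[-1,2]$. For entropy, $\Phi(c)=\sum_y\phi(c_y)-\phi(|c|)$. For $0\le u\le u'\le n$ we have
$$|\phi(u')-\phi(u)|\le\int_u^{u'}(1+|\ln x|)\,dx\le1+(u'-u)(1+\ln n).$$
Summing over the $K+1$ terms gives the bound. ∎

### A.2 Proof of Lemma 3.3

We turn an inequality into equalities, reduce modulo small primes, and take a sum of squares. These steps are adapted from work on threshold circuits [6, 7] and from [19].

We may assume that $N$ is large and $m\le N$. Let $Q=\lceil N^\delta\rceil$ for a constant $\delta>0$ chosen at the end. Hidden constants may depend on $c_1$ and $\delta$.

**From an inequality to equalities.** Write every entry in base $Q$ with $O(1)$ digits, each carrying the sign of the entry. Then $\langle a,b\rangle=\sum_iQ^is_i$, where $s_i$ is a sum of products of digits and $|s_i|\le H=O(mQ^2)$. Define $\sigma_i=Q\sigma_{i+1}+s_i$, starting from $0$ above the top index, so that $\sigma_0=\langle a,b\rangle$.

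If $|\sigma_{i+1}|>H$, then $|\sigma_i|>H$ and the sign is preserved. If $|\sigma_{i+1}|\le H$, then $|\sigma_i|\le(Q+1)H$. Hence $\sigma_0\le0$ if and only if $\sigma_0\in[-H,0]$ or some $\sigma_i$ lies in $[-(Q+1)H,-H)$. This is a disjunction of $O(mQ^3)$ equalities. Each has the form $\langle a',b'\rangle=0$, where $a'$ depends only on $a$ and $b'$ only on $b$, with dimension $O(m)$ and entries $N^{O(1)}$.

**From large entries to small entries.** Fix one equality. Take $r=O(1)$ primes in $(Q,2Q]$ whose product exceeds every $|\langle a',b'\rangle|$, and let $U=\lceil Q^{1/r}\rceil$. For each of these primes $p$, write $a'_j\bmod p=\sum_ie_{ji}U^i$ in base $U$, and put
$$z_p=\sum_{j,i}e_{ji}\,(U^ib'_j\bmod p).$$
Then $z_p\equiv\langle a',b'\rangle\pmod p$ and $0\le z_p\le O(mU)\,p$. So $\langle a',b'\rangle=0$ if and only if
$$\sum_p(z_p-k_pp)^2\le0$$
for some tuple of integers $0\le k_p\le O(mU)$. There are $O(m^rQ)$ tuples. Since $\langle x,y\rangle^2=\langle x\otimes x,y\otimes y\rangle$, each tuple gives an instance of $\mathrm{IP}(N,O(m^2),E)$ with $E=O(m^2Q^4)$.

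**From small entries to bits.** For $|x|,|y|\le E$ we have $(E+x)(E-y)+(E-x)(E+y)=2E^2-2xy$. A product $uv$ of integers in $[0,2E]$ is the inner product of two Boolean $2E\times2E$ arrays, which indicate the first $u$ rows and the first $v$ columns. Each IP instance thus becomes a Max-IP instance of dimension $O(m^6Q^8)$.

Altogether there are $O(m^{r+1}Q^4)$ instances. If Max-IP takes time $O(N^{2-\epsilon}D^{c_2})$, the total is $\tilde O(N^{2-\epsilon}Q^{4+8c_2})\operatorname{poly}(m)$. Choose $\delta=\epsilon/(8+16c_2)$. ∎

### A.3 Proof of Lemma 4.8

Fix integers $k$ and $w$. A *$(b,\lambda)$-code* consists of maps $\pi,\pi':\{0,1\}^b\to\{0,\dots,2^{\lambda b}\}^w$ and a set $V\subseteq\mathbb Z$ such that, for all $x,y\in\{0,1\}^{bk}$ divided into blocks $x_i,y_i$ of length $b$,
$$\langle x,y\rangle=0\iff\sum_{i=1}^k\langle\pi(x_i),\pi'(y_i)\rangle\in V .$$
Saha, Xu and Ye [16, Lemma 3.1] prove, unconditionally, that there is an absolute constant $w$ such that for all sufficiently large $k$ and all $b\ge1$ a $(b,\lambda_0)$-code exists, with $\lambda_0=O(\sqrt k\log k)$ independent of $b$. We take $\lambda_0$ to be an integer. To compute a code efficiently we use the Chinese remainder recursion of Chen [5].

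Given a $(b,\lambda)$-code with $b$ large and an integer $r\le2^b$, we obtain a $(br,4\lambda)$-code as follows. The sums in the given code are at most $kw\,2^{2\lambda b}\le2^{3\lambda b}$. Choose distinct primes $p_1,\dots,p_r\in(2^{3\lambda b},2^{4\lambda b}]$. Divide a block of length $br$ into $r$ pieces, and map it to the vector with entries in $[0,\prod_jp_j)$ that is congruent modulo each $p_j$ to the image of the $j$-th piece. The new sum, reduced modulo $p_j$, equals the old sum on the $j$-th pieces. So the new set $V$ consists of the integers all of whose residues lie in the old one.

Let $b^*=\lceil c_0\log N/k\rceil$, $b'=\lceil\log_2b^*\rceil$ and $b_0=\lceil\log_2b'\rceil$. Find a $(b_0,\lambda_0)$-code by exhaustive search over the maps, taking $V$ to be the set of sums attained by orthogonal pairs. This takes time $2^{O(b_02^{b_0})}=N^{o(1)}$.

One application of the step above gives a block length in $[b',2b']$, and a second gives one in $[b^*,2b^*]$. In the resulting code, the maps and membership in $V$ are computable in time $\operatorname{polylog}N$. Its entries are at most $2^{32\lambda_0b^*}$, which is at most $N^{\delta/5}$ if $k$ is a large enough constant and $N$ is large.

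Pad the OV vectors with zeros and encode them blockwise, obtaining vectors $a,b\in\mathbb Z^{kw}$. All their inner products are $O(N^{2\delta/5})$. For each $v\in V$ in this range, $\langle a,b\rangle=v$ holds if and only if
$$\big\langle(a,1)\otimes(a,1),\ (b,-v)\otimes(b,-v)\big\rangle\le0 .$$
This gives $O(N^{2\delta/5})$ instances of $\mathrm{IP}(N,(kw+1)^2,N^\delta)$. ∎
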